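# Searching for Buyers and Sellers: How Much Do Index Policies Lose?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform alternates between experimenting with buyer–seller matches and soliciting new buyers or new sellers. Every pair on board is a bandit arm, and arms are independent given the agents' types. Fershtman and Pavan (2019) prove that an index policy is optimal when there is one way to search. They suggest that the same holds in two-sided markets if matches have non-negative value. We show that, when agents' types may depend on earlier arrivals on their own side, index policies secure no fixed share of the optimum. This is so even with independent sides and non-negative rewards. We also find the exact order of the loss when rewards are bounded and solicitation costs only time. The worst-case ratio of the optimal payoff to that of the best index policy is $\Theta(\log m)$ as $m=\min\{h,\,n/h,\,\log M\}$ grows. Here $h$ is the half-life of the discount factor, $n$ bounds the number of agents per side, and $M$ bounds rewards relative to the optimal payoff. With set-up fees, the best index policy may earn nothing in a profitable market.

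## 1 Introduction

A platform that is building its user base must decide when to look for more users, and on which side. The two sides are complements. A new buyer creates one match for each seller on board, and makes every future seller more useful. Meanwhile the platform learns how good its existing matches are. This paper asks how much is lost if that learning is allowed to affect when the platform searches, but not where.

This is the restriction that an index policy imposes. Fershtman and Pavan (2019, henceforth FP) show that, with a single search technology, search can be given an index that ignores the state of the existing arms. Choosing the highest index is then optimal. They caution that correlated search options can upset the result. For two-sided markets, however, they state without a full proof that an index policy remains optimal if each new match has non-negative expected value (their Section 6.3). That discussion leaves the law of arrivals open. We let it depend on past arrivals, as their baseline model does.

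We obtain two matching results for markets with bounded rewards in which solicitation costs only time. First, the best index policy can fall short of the optimum by a factor of order $\log m$, with $m$ as in the abstract. This happens with independent sides and non-negative rewards, even if each solicitation index may use all that is known about the agents on both sides. Second, the loss is never of larger order, even with correlated sides and negative rewards. In particular, with no limit on the number of agents or on the scale of rewards, the worst-case loss is $\Theta\big(\log\frac1{1-\delta}\big)$ as the discount factor $\delta$ tends to one.

The loss comes from the value of a fallback. A platform that has found a decent match wants to learn quickly whether further growth is hopeless, because it can then settle. In our construction, the quickest way to learn this is to switch sides just after the match is found. An index policy must choose its switching point without seeing match outcomes. It can suit only a bounded number of the logarithmically many candidates.

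The guarantee comes from the geometry of the market. Solicitations trace a monotone path in the plane. Every point that lies a short distance ahead of this path is close to one of a few translates of it, obtained by keeping one side ahead by a fixed number of agents. We show that each translate accounts for at most a constant multiple of the best index payoff.

Section 2 presents the model. Section 3 gives an example, states the two theorems and proves them. Section 4 considers fees, irreversible choice and more sides, and Section 5 concludes. Two lemmas are proved in the Appendix.

**Related literature.** Index policies are optimal for independent arms (Gittins and Jones, 1974) and for branching arms (Weiss, 1988). Related search models include Keller and Oldale (2003), Greminger (2022), Zhang (2026) and FP. In those models an option descends from a single parent, whereas a match has two. Arms with internal decisions need not admit an optimal index (Whittle, 1980).

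The closest quantitative results concern undiscounted selection from a fixed list of independent, controlled alternatives. Chawla, Christou, Harlev and Scully (2024) study the loss from fixing each alternative's internal decisions in advance. Bowers, Lindgren and Waggoner (2025) obtain a factor of two with online policies. Chawla, Christou and Dang (2025) bound the loss from commitment by $e/(e-1)$ under matroid constraints. These bounds do not cover arms created jointly by two search processes, and Theorem 1 shows that no constant bound does. Bowers and Waggoner (2024) study costly inspection of matches in a given graph.

Our ratio is also a kind of adaptivity gap. For probing independent elements with a monotone submodular objective, the gap is two (Bradac, Singla and Zuzic, 2019). For stochastic orienteering it is unbounded (Bansal and Nagarajan, 2015).

We borrow several tools. Prevailing charges are due to Weber (1992), and our effective values are the discounted counterpart of the capped values of Kleinberg, Waggoner and Weyl (2016). Running an adaptive policy on an independent copy of the problem follows Gupta, Nagarajan and Singla (2017) and Bradac et al. (2019). Viewing policies as increasing lattice paths is standard (Mandelbaum, 1986).

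## 2 Model

**Agents and matches.** Time is discrete, $t=0,1,\dots$, and $\delta\in(0,1)$. Buyers come on board one at a time when solicited, and so do sellers. Their types, $(\alpha_a)_{a\ge1}$ and $(\beta_b)_{b\ge1}$, take countably many values, have a known joint law, and are observed on arrival. The *sides are independent* if the two sequences are independent.

The *position* is $z=(a,b)$ when $a$ buyers and $b$ sellers are on board. The market starts at $(0,0)$. We write $|z|=a+b$ and compare positions coordinatewise.

Each pair $j=(a,b)$ with $a,b\geq 1$ is a *match*, which is available at $z$ if $j\le z$. A match is a Markov arm that is frozen when not pulled. Its trajectory of states and rewards is a function of $j$, the two agents' types, and a *seed* $\omega_j$. Seeds are i.i.d. and independent of types. Rewards are bounded in absolute value by $\bar x<\infty$.

**Decisions.** In each period the platform solicits a buyer, solicits a seller, pulls an available match, or opts out. We treat opting out as pulling an arm that always pays zero. Each side has at most $n\le\infty$ agents. Soliciting an exhausted side brings a dummy agent with a fixed type and worthless matches. Until Section 4, a solicitation costs only the period it takes. The payoff of a policy is $(1-\delta)\mathbb E\sum_t\delta^tu_t$, where $u_t$ is the period-$t$ reward. Let $V^*$ be the supremum over all policies.

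**Index policies.** The *solicitation history* lists the agents who have arrived, in order, with their types.

**Definition 1.** An *index policy* gives each arm an index that depends only on that arm's type and history. It gives each of the two solicitations an index that depends only on the solicitation history. In every period it takes an action with the highest index. Ties between the two solicitations are broken using only the solicitation history.

The indices need not be Gittins indices, and each side's index may depend on the other side's agents. Let $V^I$ be the supremum of the payoffs of index policies.

An *itinerary* is a rule that names the next side to solicit, given the solicitation history and a randomization device independent of types and seeds. It generates a path $\pi_0,\pi_1,\dots$ with $|\pi_t|=t$. A policy *follows* an itinerary if it solicits in that order. It may use all its information to decide when to solicit, when to stop, and what to pull. Every index policy follows an itinerary.

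**Scale.** Let $h$ be the least positive integer with $\delta^h<1/2$. Then
$$\delta^{h-1}\ge \tfrac12\qquad\text{and}\qquad \frac1{1-\delta}\le 2h .$$
We consider markets with $\bar x\le MV^*$, where $M\in[1,\infty]$ and $M=\infty$ means no restriction. Put
$$m=\max\big\{1,\ \min\{h,\ n/h,\ \log_2M\}\big\}.$$

## 3 The cost of index policies

### 3.1 A cautionary example

**Example 1.** Let $\delta=1/2$, with two agents per side. Buyer 2 is good with probability $1/2$. Independently, seller 2 is good with probability $1/32$. Match $(2,2)$ pays 64 per pull if buyer 2 is good, and match $(1,2)$ pays 64 per pull if seller 2 is good. Otherwise these matches pay nothing, as does $(2,1)$. Match $(1,1)$ pays 1000 on its first pull. That pull reveals its later flow $y$, which is 0 or 8 with equal probability.

Delaying the reward of 1000 loses at least 62.5, and all other rewards together are worth at most 16. An optimal policy therefore begins by soliciting one agent per side and pulling $(1,1)$. From there, soliciting a buyer next and soliciting a seller next are worth, respectively,
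$$\tfrac12\Big[16+\tfrac12\max\big\{y,\ 1+\tfrac{31}{64}y\big\}\Big]\qquad\text{and}\qquad \tfrac12\Big[2+\tfrac{31}{32}\big(16+\tfrac y4\big)\Big].$$
For $y=0$ these values are 8.25 and 8.75. For $y=8$ they are 10 and 9.71875. All exceed $y$. The platform should solicit a buyer after good news and a seller after bad news, so no index policy is optimal.

### 3.2 Main results

**Theorem 1.** *Fix $\delta,n,M$, and let $r\ge1$ be an integer with $2^{5r+8}\le m$. There is a market with at most $n$ agents per side and $0<\bar x\le MV^*$ in which*
$$V^*\ \ge\ \frac r{64}\,V^I .$$
*In this market the sides are independent, solicitation costs only time, and every match pays a constant non-negative flow that its first pull reveals.*

**Theorem 2.** *Consider any market of Section 2 with at most $n$ agents per side and $\bar x\le MV^*$, in which solicitation costs only time. The sides may be correlated and rewards may be negative. Then*
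$$V^*\ \le\ \big(66+32\lceil\log_2m\rceil\big)\,V^I .$$

The worst-case ratio is thus $\Theta(\log m)$ as $m\to\infty$. Maximizing over the other two parameters gives $\Theta(\log h)$, $\Theta(\log n)$ and $\Theta(\log\log M)$, respectively. The constants are not optimized, and Theorem 1 is informative only for very large $m$.

### 3.3 Reduction to a stopping problem

Enlarge the seed of each arm $j$, including the opt-out arm, with an independent counter $K_j$ satisfying $\Pr(K_j\ge l)=\delta^l$ for $l=0,1,\dots$. Run a policy forever, ignoring the counters. The run *closes* the first time that some arm $j$ is pulled for the $(K_j+1)$-th time. Call this arm $j^*$, and let $\tau$ be the number of solicitations made before closing. If the run never closes, set $\tau=\infty$. Terms evaluated at an infinite time are zero throughout.

Given types and trajectories, a pull preceded by $l$ pulls in total closes the run with probability $(1-\delta)\delta^l$. Let $y_{j,l}$ be bounded quantities determined by arm $j$'s trajectory. Put $y(t)=y_{j,l}$ if period $t$ is the $(l+1)$-th pull of $j$, and $y(t)=0$ if it is a solicitation. Then
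$$(1-\delta)\,\mathbb E\sum_t\delta^t y(t)=\mathbb E\big[\delta^\tau y_{j^*,K_{j^*}}\big].\tag{1}$$

The *prevailing charge* $g_{j,l}$ is the lowest of arm $j$'s Gittins indices after $0,1,\dots,l$ pulls, with indices expressed as per-period rewards. The arm's *effective value* is $X_j=\max\{g_{j,K_j},0\}\le\bar x$. With the convention $\max\emptyset=0$, define
$$Y(z)=\max\{X_j:j\le z\},\qquad Y(z,z')=\max\{X_j:j\le z',\ j\not\le z\}.$$

Along an itinerary $\pi$, let $\mathcal F_t$ be generated by the randomization device, the opt-out counter, the types on board at $\pi_t$, and the seeds of the matches $j\le\pi_t$. Let
$$N=\sup_{\pi,\sigma}\mathbb E\big[\delta^\sigma Y(\pi_\sigma)\big],$$
where $\sigma$ ranges over stopping times of $(\mathcal F_t)$. In this problem effective values are seen for free. They can guide the decision to stop, but not the route.

**Lemma 1.** *(i) Every policy has payoff at most $\mathbb E[\delta^\tau X_{j^*}]$. (ii) $V^I=N$, and no policy that follows an itinerary earns more than $N$.*

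**Proof of Lemma 1.** See the Appendix.

Define $N(z)$ in the same way for a problem that starts at $z$, conditional on the types on board there. Discounting restarts at $z$, and only matches $j\not\le z$ count. Thus $N(0,0)=N$. For every itinerary and all stopping times $\sigma\le\sigma'$,
$$\mathbb E\big[\delta^{\sigma'}Y(\pi_\sigma,\pi_{\sigma'})\mid\mathcal F_\sigma\big]\le\delta^\sigma N(\pi_\sigma),\qquad
\mathbb E\big[\delta^{\sigma'}N(\pi_{\sigma'})\mid\mathcal F_\sigma\big]\le\delta^\sigma N(\pi_\sigma).\tag{2}$$
The first inequality holds because, given the types on board, the rest of $\mathcal F_\sigma$ is independent of later types and seeds. It therefore acts only as a randomization device. The second follows by appending, at $\sigma'$, a nearly optimal plan for $N(\pi_{\sigma'})$.

### 3.4 Proof of Theorem 1

Step 1 builds the market. Step 2 describes a good policy, and Step 3 bounds every policy that follows an itinerary.

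**Step 1.** Since $h\ge m\ge2$, we have $\delta\ge1/2$ and $q\equiv\delta^h\in[1/4,1/2)$. Put
$$g=q^{2r+3},\qquad R=\lceil1/g\rceil,\qquad p_i=q^{r+2-i}\quad(i=1,\dots,r).$$
Then $8rR\le 8r\,4^{2r+3}\le2^{5r+8}\le m$. Also $\sum_ip_i\le1/2$ and $\sum_{i\le l}p_i\le2p_l$.

There are $R$ *rounds*, $k=0,\dots,R-1$. Define
$$z_k=(1+krh,\ 2krh),\qquad w_{k,i}=z_k+\big((r+1-i)h,\ 2ih\big).$$
Round $k$ runs from $z_k$ to $z_{k+1}$, which is the coordinatewise maximum of $w_{k,1},\dots,w_{k,r}$. As $i$ increases, $w_{k,i}$ involves fewer buyers and more sellers. By construction,
$$p_i\,\delta^{|w_{k,i}|-|z_k|}=g.\tag{3}$$

*Tests.* Think of each side as developing a technical standard one bit at a time. For each $(k,i)$, the buyer and the seller numbered by the two coordinates of $w_{k,i}$ each draw a fair bit. All bits are independent. An agent's type is the list of bits drawn on her side so far, including her own. The sides are therefore independent.

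Test $(k,i)$ is *resolved* at positions $z\ge w_{k,i}$, and it *fails* if its two bits differ. Let $A_k$ be the event that no test of an earlier round fails. Then $\Pr(A_k)=2^{-rk}$.

*Offers.* Offer $(k,i)$ is the match $z_k+(0,2ih)$. The types of its two agents determine whether $A_k$ holds. If it does, the offer is *good* with probability $p_i$, as decided by its seed. A good offer pays
$$x_k=2^{rk}\delta^{-|z_k|}$$
at every pull. Offers that are not good, and all other matches, pay zero. Write $F_{k,i}\in\{0,x_k\}$ for the flow of offer $(k,i)$.

The market needs at most $2rRh\le n$ agents per side. Its largest reward satisfies $\bar x\le2^{rR}q^{-3rR}\le2^{7rR}$.

**Step 2.** Consider the following policy, which first solicits one buyer to reach $z_0$. In round $k$ it solicits sellers and pulls each offer once on arrival. If offer $i$ is the first good one, it switches to buyers until it reaches $w_{k,i}$. If test $(k,i)$ fails, it settles on that offer forever. In every other case it proceeds to $z_{k+1}$ with no further pulls. It then begins the next round if $A_{k+1}$ holds, and opts out forever otherwise.

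This policy settles only after a failure, so it enters round $k$ exactly on $A_k$. Given $A_k$, offer $i$ is the first good one with probability at least $p_i/2$. Its test fails independently with probability $1/2$. At most $rR\le h-1$ pulls precede settling, so these pulls cost at most a factor of two in discounting. Counting only the rewards after settling, and using (3),
$$V^*\ \ge\ \frac12\sum_{k,i}2^{-rk}\,\frac{p_i}4\,\delta^{|w_{k,i}|}x_k\ =\ \frac{rRg}8.\tag{4}$$
In particular $V^*\ge1/8$, and so $\bar x/V^*\le2^{8rR}\le M$.

**Step 3.** Fix a policy that follows an itinerary $\pi$. Let $T_{k,i}$ be the first $t$ with $\pi_t\ge w_{k,i}$. The next lemma says that a path can resolve only a few tests of a round without wasting time.

**Lemma 2.** *For every path and every $k$, $\ \sum_{i=1}^r\delta^{T_{k,i}-|w_{k,i}|}\le10/3$.*

**Proof of Lemma 2.** Among the tests of round $k$ that are resolved by a buyer's arrival, let $l$ be the largest. Any other such test $i$ needs more buyers than $l$, so it is resolved later. By then there are at least $2h(l-i)$ more sellers than it needs. These tests contribute at most $1/(1-q^2)\le4/3$.

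Among the tests resolved by a seller's arrival, let $l$ be the smallest. Any other such test $i$ is resolved later, with at least $h(i-l)$ more buyers than it needs. These tests contribute at most $1/(1-q)\le2$. □

By (1), applied to the rewards themselves, the policy's payoff is $\mathbb E[\delta^\tau F]$, where $F$ is the flow of $j^*$. Moreover, $\tau$ is a stopping time of $(\mathcal F_t)$.

Let $W_t=0$ if some test resolved at $\pi_t$ has failed. Otherwise let $W_t=2^{s}$, where $s$ is the number of tests resolved at $\pi_t$. A solicitation resolves at most one test, and it does so with a fresh fair bit. Hence $W$ is a bounded martingale with $W_0=1$.

Suppose that $j^*$ is a good offer $(k,i)$. There are two cases.

*No resolved test has failed.* Since $\pi_\tau\ge z_k$, all $rk$ tests of earlier rounds are resolved. Hence $\delta^\tau x_k\le2^{rk}\le W_\tau$.

*Some resolved test has failed.* The offer is good, so $A_k$ holds and the failed test belongs to round $k$ or a later round. We claim that $\pi_\tau\ge w_{k,l}$ for some $l\ge i$. This is immediate if the failed test is in a later round, or is $(k,l)$ with $l\ge i$. If it is $(k,l)$ with $l<i$, then there are enough buyers for $w_{k,i}$. The availability of offer $(k,i)$ supplies enough sellers.

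Combining the two cases,
$$\delta^\tau F\ \le\ W_\tau+\sum_{k,i}F_{k,i}\sum_{l\ge i}\delta^{T_{k,l}} .$$
The path $\pi$ depends only on types and the randomization device. Given these, $F_{k,i}$ has mean $\mathbf 1_{A_k}p_ix_k$. Using $\sum_{i\le l}p_i\le2p_l$, then (3), and then Lemma 2,
$$\mathbb E[\delta^\tau F]\ \le\ 1+2g\sum_k2^{rk}\,\mathbb E\Big[\mathbf 1_{A_k}\sum_l\delta^{T_{k,l}-|w_{k,l}|}\Big]\ \le\ 1+7gR\ \le\ 8gR.\tag{5}$$
Thus $V^I\le8gR$. Together with (4), this proves the theorem. ∎

### 3.5 Proof of Theorem 2

Step 1 gives an inequality that holds along any one itinerary. Step 2 bounds the payoff from matches first tried long before closing. Step 3 distributes the remaining payoff over a few itineraries. Put $L=\lceil\log_2m\rceil$ and $D=Lh$, so that $\delta^D\le1/m$.

**Step 1.** Given an itinerary $\pi$, let $\sigma_0=0$. Let $\sigma_{l+1}$ be the first $t>\sigma_l$ at which $Y(\pi_{\sigma_l},\pi_t)>2N(\pi_t)$. Define
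$$H(\pi)=\sum_{l\ge1}\delta^{\sigma_l}\,Y(\pi_{\sigma_{l-1}},\pi_{\sigma_l}).$$
Given a sequence of distinct matches $i_1,i_2,\dots$, write
$$Y_k(z)=\max\{X_j:j\le z,\ j\notin\{i_1,\dots,i_k\}\}.$$

**Lemma 3.** *(i) $\mathbb E\,H(\pi)\le2N$. (ii) Fix any realization, any sequence of distinct matches, and any set $S$ of indices. For each $k\in S$, let $d_k$ be a point of the path $\pi$ with $i_k\le d_k$. Then*
$$\sum_{k\in S}\delta^{|d_k|}\Big(X_{i_k}-\max\{Y_k(d_k),\,2N(d_k)\}\Big)^+\le H(\pi).$$

**Proof of Lemma 3.** See the Appendix.

Part (ii) holds realization by realization, so the sequence and the points may be chosen with hindsight.

**Step 2.** Fix a deterministic policy that never solicits an exhausted side. Such policies suffice to approach $V^*$. Run the policy forever on the seeds $\omega$, and let $\gamma$ be its path of solicitations. If this path is finite, extend it with buyers.

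List the matches as $i_1,i_2,\dots$ in the order of their first pulls. Let $f_k$ be the number of solicitations before the first pull of $i_k$. Let $c=\gamma_\tau$ be the closing position.

Let $\omega'$ be an independent copy of the match seeds. Primes denote quantities computed from $\omega'$ and the same types. We use two observations.

- *Simulation.* The next step of $\gamma$ is determined by $\omega$ and the types on board. So $\gamma$ is an itinerary for the primed market, with $\omega$ as its randomization device. Both $\tau$ and $f_k$ are stopping times for it.
- *Resampling.* Interrupt the run at a moment determined by the types, the opt-out counter, and the seeds of the matches pulled so far. Given this information, the other seeds are still i.i.d. Replacing them by their primed copies leaves the joint law of types and seeds unchanged.

The opt-out arm has effective value zero, so we may ignore runs that close on it. If $j^*=i_k$, call the closing *old* if $\tau-f_k>D$, and *recent* otherwise. We claim that
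$$\mathbb E[\delta^\tau X_{j^*};\ \text{old}]\ \le\ 12N+V^*/2.\tag{6}$$
At least one of $h$, $n/h$ and $\log_2M$ is at most $m$.

Suppose first that $h\le m$. Given types and trajectories, the run reaches the first pull of $i_k$ without closing with probability at most $\delta^{k-1}$. This event does not involve the counter of $i_k$. By resampling and simulation,
$$\mathbb E[\delta^{f_k}X_{i_k}]=\mathbb E[\delta^{f_k}X'_{i_k}]\le N.$$
The left side of (6) is therefore at most $\delta^D\sum_k\delta^{k-1}N\le2h\delta^DN\le2N$.

For the other two cases, group the matches into blocks according to $f_k\in[lh,(l+1)h)$, for $l=0,1,\dots$. The matches of block $l$ are still unpulled when the run arrives at $\gamma_{lh}$. They are all available at $\gamma_{lh}+(h-1,h-1)$. An itinerary can follow $\gamma$ for $lh$ steps and then go directly to that point. By resampling,
$$\mathbb E\Big[\delta^{lh}\max_{j\text{ in block }l}X_j\Big]\le\mathbb E\Big[\delta^{lh}\,Y'\big(\gamma_{lh}+(h-1,h-1)\big)\Big]\le\delta^{-2(h-1)}N\le4N .$$
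Old closings with $\tau\le T$ thus contribute at most $4\lceil T/h\rceil\delta^DN$.

If $n/h\le m$, take $T=2n$, which covers every closing. If $\log_2M\le m$, take $T=h(\lceil\log_2M\rceil+1)$. Closings with $\tau>T$ then contribute at most $\delta^T\bar x\le V^*/2$. In both cases $\lceil T/h\rceil\le3m$, which proves (6).

**Step 3.** Let $S$ be the set of $k$ such that $i_k$ is first pulled no later than closing and $f_k\ge\tau-D$. For a recent closing, $S$ is an interval $\{k_0,\dots,k_1\}$ and $X_{j^*}\le Y_{k_0-1}(c)$. Telescoping the sequence $\max\{Y_k(c),12N(c)\}$ gives
$$\delta^\tau X_{j^*}\ \le\ \delta^\tau Y_{k_1}(c)+12\,\delta^\tau N(c)+\sum_k\Gamma_k,$$
where
$$\Gamma_k=\mathbf 1_{\{k\in S\}}\,\delta^\tau\Big(X_{i_k}-\max\{Y_k(c),\,12N(c)\}\Big)^+ .$$
The quantity $Y_{k_1}(c)$ involves only matches that are unpulled at closing. By resampling and simulation, the first term has expectation at most $N$. By (2), the second has expectation at most $12N$. Therefore
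$$\mathbb E[\delta^\tau X_{j^*};\ \text{recent}]\ \le\ 13N+\sum_k\mathbb E\,\Gamma_k.\tag{7}$$

*Branching off.* For each $k$, resample just before the first pull of $i_k$. This gives a second run, which agrees with the original up to that moment and uses $\omega'$ for all matches other than $i_1,\dots,i_{k-1}$. Let $c_k$ be its closing position, and let $E_k$ be the event that $k\in S$ in this second run. Then
$$\mathbb E\,\Gamma_k=\mathbb E\Big[\mathbf 1_{E_k}\,\delta^{|c_k|}\Big(X'_{i_k}-\max\{Y'_k(c_k),\,12N(c_k)\}\Big)^+\Big].\tag{8}$$
Here $Y'_k$ excludes $i_1,\dots,i_k$, which are the same in both runs. On $E_k$ we have $c_k\ge\gamma_{f_k}$ and $|c_k|-f_k\le D$.

*Translates.* Let
$$\mathcal O=\{(lh,0),\ (0,lh):\ l=0,\dots,L\},$$
a set of $2L+1$ vectors. For $o\in\mathcal O$, let $\pi^o$ go straight to $o$ and then visit $\gamma_1+o,\ \gamma_2+o,\dots$. This is an itinerary for the primed market, since the step that $\gamma$ takes at $\gamma_t$ uses only types that are on board at $\gamma_t+o$.

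On $E_k$, let $t\ge f_k$ be the last time at which $\gamma_t\le c_k$. The next step of $\gamma$ exceeds $c_k$ in some coordinate. Hence $c_k-\gamma_t$ equals $(u,0)$ or $(0,u)$, with $0\le u\le D$. Round $u$ up to a multiple of $h$ to obtain $o_k\in\mathcal O$. The point $d_k=\gamma_t+o_k$ lies on $\pi^{o_k}$ and satisfies
$$d_k\ge c_k,\qquad |d_k|-|c_k|\le h-1 .$$

*Moving from $c_k$ to $d_k$.* Fix a position $z$. Let $\mathcal G_z$ be generated by $\omega$, the types on board at $z$, and the seeds $\omega'_j$ for $j\le z$. The event $E_k\cap\{c_k=z\}$ belongs to $\mathcal G_z$. On this event, both the integrand of (8) and the point $d_k$ are $\mathcal G_z$-measurable.

Given the types at $z$, the rest of $\mathcal G_z$ is independent of later types and later primed seeds. We may therefore apply (2) to the straight move from $z$ to $d_k$, whose discount factor is at least $1/2$. This gives
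$$\mathbb E\big[Y'(z,d_k)+2N(d_k)\mid\mathcal G_z\big]\le6N(z).$$
By Markov's inequality, $Y'(z,d_k)+2N(d_k)\le12N(z)$ with conditional probability at least $1/2$. When this happens,
$$\max\{Y'_k(d_k),\,2N(d_k)\}\le\max\{Y'_k(z),\,12N(z)\}.$$
Also $\delta^{|d_k|}\ge\delta^{|z|}/2$. Summing over $z$, we obtain from (8)
$$\mathbb E\,\Gamma_k\le4\,\mathbb E\Big[\mathbf 1_{E_k}\,\delta^{|d_k|}\Big(X'_{i_k}-\max\{Y'_k(d_k),\,2N(d_k)\}\Big)^+\Big].$$

Now sum over $k$ and group the terms by $o_k$. Lemma 3(ii), applied in the primed market, bounds the group with $o_k=o$ by $H'(\pi^o)$. Lemma 3(i) then gives
$$\sum_k\mathbb E\,\Gamma_k\le8(2L+1)N.\tag{9}$$

By Lemma 1(i), together with (6), (7) and (9), the policy earns at most $(33+16L)N+V^*/2$. Taking the supremum over policies and using $N=V^I$ completes the proof. ∎

## 4 Extensions

**Set-up fees.** The assumption that solicitation costs only time cannot be dropped from Theorem 2.

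**Corollary 1.** *Take the market of Theorem 1 with $r>128$. There is a fee for the first solicitation on each side under which no index policy earns more than zero, while some policy earns at least $(1-128/r)$ times the fee-free optimum.*

**Proof.** Let the fee be $\varphi/(1-\delta)$, with $\varphi=8gR$. A policy that follows an itinerary and first solicits in period $t$ loses at least $\delta^t\varphi$ in fees. By (5), its expected rewards are worth at most $\delta^t\varphi$. On the other hand, the fees reduce any policy's payoff by at most $2\varphi$. By (4), $2\varphi\le(128/r)V^*$. ∎

**Irreversible choice.** Theorem 1 also holds when matches are Pandora's boxes, as in FP's Section 4. Suppose a box takes one period to open, pays nothing when opened, and pays its flow only once irreversibly chosen. The policy behind (4) remains feasible, and we counted only its rewards after settling. Any policy for the boxes can be imitated in our model with no lower payoff, so (5) also remains valid.

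**More sides.** Suppose there are $d$ sides and every $d$-tuple of agents is an arm, with the model otherwise unchanged.

**Proposition 1.** *With $d\ge2$ sides, bounded rewards, and solicitation that costs only time, $V^*\le C_d(1+\log_2m)^{d-1}V^I$, where $C_d$ depends only on $d$.*

**Proof.** Lemmas 1 and 3 do not use the dimension. In Step 2 of the proof of Theorem 2, the block bound $4N$ becomes $2^dN$, and $T=2n$ becomes $T=dn$. In Step 3, the vector $c_k-\gamma_t$ has a zero coordinate, and its other coordinates are at most $D$. Rounding each of them up to a multiple of $h$ gives at most $d(L+1)^{d-1}$ translates. The move from $c_k$ to $d_k$ now has discount factor at least $2^{1-d}$. The same argument applies with $3\cdot2^d$ in place of the threshold 12, and $2^d$ in place of the factor 4. ∎

## 5 Concluding remarks

With history-dependent arrivals, the index theorem for search does not extend to two-sided markets, even up to a constant factor. With bounded rewards and no monetary search costs, it does extend up to a logarithmic factor, and this order cannot be improved.

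Three questions remain open here. The market of Theorem 1 uses types that record long histories, and we do not know the worst case with a bounded number of types. Theorem 2 shows that a good index policy exists, but gives no efficient way to compute it. Finally, we do not know whether the exponent in Proposition 1 is sharp for $d\ge3$.

## Appendix

**Proof of Lemma 1.** We use the following result of Weber (1992). Suppose an arm with bounded rewards is pulled at random dates that do not anticipate its future transitions. Then its expected discounted rewards are at most the expected discounted sum of its prevailing charges at those pulls. Equality holds if the arm is never left while its index is strictly above its prevailing charge.

Apply this result to each arm, conditional on the types. Then use (1) with $y_{j,l}=\max\{g_{j,l},0\}$. This gives (i).

If a policy follows an itinerary $\pi$, then $\tau$ is a stopping time of $(\mathcal F_t)$ and $X_{j^*}\le Y(\pi_\tau)$. By (i), the policy earns at most $N$. In particular, $V^I\le N$.

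For the converse, we construct the index policy of FP's Theorem 1 for a fixed itinerary. By conditioning on the randomization device, it suffices to consider a deterministic itinerary $\pi$. In the stopping problem, let $C(s,y)$ be the value of soliciting once more and then stopping optimally. Here $s$ is the solicitation history and $y$ is the best effective value so far. The function $C(s,\cdot)$ is non-negative, non-decreasing and $\delta$-Lipschitz, so it has a unique fixed point $\rho(s)\ge0$. By the Bellman equation, it is optimal to stop at the first time $\sigma$ at which $Y(\pi_\sigma)>\rho(s_\sigma)$.

Give each arm its Gittins index. Give the side named by $\pi$ the index $\rho(s)$, and the other side the index $-1$. Break ties in favor of solicitation.

By induction over periods, this policy leaves a match only when its index equals its prevailing charge. It pulls a match with the highest prevailing charge as long as that charge exceeds $\rho(s)$, and otherwise it solicits. So Weber's inequality holds with equality, all charges incurred are positive, and the payoff equals $\mathbb E[\delta^\tau X_{j^*}]$.

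Suppose the run reaches $\pi_t$ without closing. Until it closes, the charge of each match $j$ is at least $g_{j,K_j}$. If $Y(\pi_t)\le\rho(s_t)$, no pull at this position can close the run, and the policy solicits again after finitely many pulls. If $Y(\pi_t)>\rho(s_t)$, some charge stays above $\rho(s_t)$ until closing, so the run closes at this position. The closing match has the highest charge, and hence $X_{j^*}=Y(\pi_t)$.

Thus $\tau=\sigma$, and the index policy earns $\mathbb E[\delta^\sigma Y(\pi_\sigma)]$. Taking the supremum over $\pi$ gives $V^I\ge N$. □

**Proof of Lemma 3.** Write $Z_l=Y(\pi_{\sigma_{l-1}},\pi_{\sigma_l})$. By (2), $\mathbb E[\delta^{\sigma_1}Z_1]\le N$. For $l\ge1$, (2) and the definition of $\sigma_l$ give
$$\mathbb E\big[\delta^{\sigma_{l+1}}Z_{l+1}\mid\mathcal F_{\sigma_l}\big]\le\delta^{\sigma_l}N(\pi_{\sigma_l})\le\tfrac12\,\delta^{\sigma_l}Z_l .$$
Summing the geometric series proves (i).

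For (ii), let $B_l$ be the set of matches that first become available along $\pi$ at a time in $(\sigma_{l-1},\sigma_l]$. Consider a positive term $k$, with $i_k\in B_l$. Then $|d_k|>\sigma_{l-1}$ and
$$Y(\pi_{\sigma_{l-1}},d_k)\ge X_{i_k}>2N(d_k).$$
It follows that $\sigma_l\le|d_k|$, so every match in $B_l$ is available at $d_k$. The term is therefore at most
$$\delta^{\sigma_l}\Big(\max_{j\in B_l\setminus\{i_1,\dots,i_{k-1}\}}X_j-\max_{j\in B_l\setminus\{i_1,\dots,i_k\}}X_j\Big).$$
For fixed $l$, these differences are non-negative and telescope over $k$ to at most $\delta^{\sigma_l}Z_l$. Summing over $l$ proves (ii). □
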